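\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\vec}[1]{\bm{\mathrm{#1}}}
\renewcommand{\L}{\vec{L}}
\newcommand{\A}{\vec{A}}
\newcommand{\y}{\vec{y}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Error Bound for GrAPL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the error bound for
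GrAPL, the thresholding graph bandit algorithm of LeJeune, Dasarathy, and
Baraniuk. The proof follows a single scalar, the largest weighted norm reached
by the estimation error. One supermartingale shows that this scalar is rarely
large, and counting samples shows that it must be large if any arm is
misclassified. The bound as published is false for some values of the
algorithm's parameters $\gamma$ and $\alpha$, as two one-sample examples show.
We prove it as published when $\gamma\le 1\le\alpha$, and for all parameter
values after two corrections, neither of which can be dropped. Our bound keeps
the original constants and depends more favorably on the smoothness of the
rewards.
\end{abstract}

\section{INTRODUCTION}

Screening tasks often ask which of many options meet a given standard, when each
option can be tested only through noisy and costly measurements. The
\emph{thresholding bandit} problem of \citet{locatelli} models such tasks under
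a fixed measurement budget.

When related options behave alike, a measurement of one also says something
about the others. \citet{lejeune} encoded such relations in a graph and proposed
the algorithm GrAPL. Their main theorem bounds its probability of error in terms
of the distances of the means from the threshold, the smoothness of the means on
the graph, and an effective dimension of the graph.

The proof of that theorem, however, has many parts. It imports a self-normalized
concentration inequality and a determinant bound, treats the bias of the
estimator with the Woodbury identity, and follows a confidence width for every
arm through a Sherman--Morrison induction. It also contains two slips that
affect the statement.

In this paper, we show that the confidence widths and the separate treatment of
the bias are unnecessary. After fixing the setting (Section~\ref{sec:setup}), we
state the bound in a corrected and sharpened form (Section~\ref{sec:bounds}) and
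show that both corrections are needed (Section~\ref{sec:necessity}). We then
compare the two proofs and identify the ideas we borrow
(Section~\ref{sec:compare}). The full proof is in
Appendices~\ref{app:theorem} and~\ref{app:lemma} and relies only on textbook
inequalities.

\section{THRESHOLDING GRAPH BANDITS}
\label{sec:setup}

\subsection{Thresholding Bandits}

Each arm $i\in[N]$ has a reward distribution $\nu_i$ with mean $\mu_i$. For some
$R>0$, these satisfy
\begin{equation}
\label{eq:subg}
\mathbb{E}_{X\sim\nu_i}\big[e^{s(X-\mu_i)}\big]\le e^{R^2s^2/2}
\qquad\text{for all } s\in\mathbb{R}.
\end{equation}
In round $t=1,\dots,T$ the learner uses the past to choose an arm $\pi_t$ and
receives a fresh sample $x_t\sim\nu_{\pi_t}$. We write $n_i^t$ for the number of
samples of arm $i$ in the first $t$ rounds.

Fix a threshold $\tau\in\mathbb{R}$ and a tolerance $\varepsilon>0$. The learner
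ends with estimates $\widehat\mu_i^T$ and reports the arms with
$\widehat\mu_i^T\ge\tau$. Arm $i$ is \emph{misclassified} if
\[
\mu_i\ge\tau+\varepsilon \text{ and } \widehat\mu_i^T<\tau,
\qquad\text{or}\qquad
\mu_i<\tau-\varepsilon \text{ and } \widehat\mu_i^T\ge\tau .
\]
The loss $\mathcal{L}_T$ is $1$ if some arm is misclassified and $0$ otherwise.
The gaps and the complexity of the problem are
\[
\Delta_i=|\mu_i-\tau|+\varepsilon,\qquad H=\sum_{i=1}^N\Delta_i^{-2}.
\]
\citet{locatelli} bounded the expected loss of their APT algorithm in terms of
$T/H$. \citet{ouhamma} later analyzed a broad family of index rules. In that
family the index of an arm depends only on the arm's own samples, which excludes
GrAPL.

\subsection{The Graph}

Similarities between arms are given by a symmetric matrix $\vec{W}$ of
nonnegative edge weights. Put $\vec{D}=\diag(\vec{W}\vec{1})$,
$\L=\vec{D}-\vec{W}$, and $\L_\lambda=\L+\lambda\vec{I}$, where $\lambda>0$. The
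Laplacian $\L$ is positive semidefinite, and we list the eigenvalues of
$\L_\lambda$ as $\lambda=\lambda_1\le\dots\le\lambda_N$. With the notation
$\|\vec{u}\|_{\A}^2=\vec{u}^\top\A\vec{u}$, the smoothness of the mean vector
$\bmu$ is measured by $\|\bmu\|_{\L_\lambda}$.

\begin{definition}[\citealp{valko,lejeune}]
\label{def:dim}
Given $\gamma>0$ and $T\ge1$, the \textbf{effective dimension} is
\[
d_T=\max\left\{d\in[N]:(d-1)\gamma\lambda_d\le
\frac{T}{\log(1+T/\gamma\lambda)}\right\}.
\]
\end{definition}

We use this formula for every $T$, as \citet{lejeune} do in their
Sections~3.2.2 and~3.3.\footnote{They also mention the option of substituting
$N$ for $T$ in this formula when $T>N$. We make no claim about that variant, and
their proof does not cover it. The log-determinant in their Lemma~A.3 grows like
$N\log T$ when every arm receives a fixed share of the samples, whereas $2d_N$
can be smaller than $N$.}

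\section{GrAPL}

GrAPL combines Laplacian-regularized least squares with the sampling rule of
APT. For parameters $\alpha,\gamma,\lambda>0$ and $t\ge0$, let
\begin{equation}
\label{eq:est}
\A_t=\gamma\L_\lambda+\diag(n_1^t,\dots,n_N^t),\qquad
\A_t\widehat{\bmu}_t=\sum_{s=1}^t x_s\vec{e}_{\pi_s},\qquad
\widehat\Delta_i^t=|\widehat\mu_i^t-\tau|+\varepsilon,
\end{equation}
where $\vec{e}_1,\dots,\vec{e}_N$ is the standard basis.

\begin{algorithm}[h]
\caption{GrAPL \citep{lejeune}}
\label{alg:grapl}
\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Compute $\widehat{\bmu}_t$ from \eqref{eq:est}
\State Sample any arm
  $\pi_{t+1}\in\argmin_i\widehat\Delta_i^t\sqrt{n_i^t+\alpha}$
\EndFor
\State \Return $\{i:\widehat\mu_i^T\ge\tau\}$
\end{algorithmic}
\end{algorithm}

The original description uses $\vec{V}_t=\A_t/\gamma$ and starts from the
estimate $\tau\vec{1}$, while \eqref{eq:est} gives $\widehat{\bmu}_0=\vec{0}$.
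All arms tie in the first round under either convention, so the algorithm is the
same.

\subsection{Error Upper Bounds}
\label{sec:bounds}

Let $M=\max\{\sqrt{\alpha/\gamma\lambda},\sqrt{1+\alpha}\}$. Theorem~3.1 of
\citet{lejeune} asserts that, whenever
$\|\bmu\|_{\L_\lambda}\le\frac{1}{3M+1}\sqrt{T/\gamma H}$,
\begin{equation}
\label{eq:published}
\EE{\mathcal{L}_T}\le\exp\left\{-\frac{\gamma^2}{2R^2}
\left(\frac{1}{3M+1}\sqrt{\frac{T}{\gamma H}}-\|\bmu\|_{\L_\lambda}\right)^2
+d_T\log\left(1+\frac{T}{\gamma\lambda}\right)\right\}.
\end{equation}
We make two corrections. The factor $\gamma^2$ becomes $\gamma$, and the $T$
under the square root becomes
\[
T_\alpha=T-(1-a)\min\{N,T\},\qquad\text{where } a=\min\{\alpha,1\}.
\]
Thus $T_\alpha=T$ for $\alpha\ge1$, and $T_\alpha>\max\{T-N,0\}$ in all cases.

\begin{theorem}
\label{thm:main}
For all $\alpha,\gamma,\lambda>0$ and $T\ge1$, Algorithm~\ref{alg:grapl}
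satisfies
\begin{equation}
\label{eq:main}
\EE{\mathcal{L}_T}\le\exp\left\{-\frac{\gamma}{2R^2}
\left(\frac{T_\alpha}{(3M+1)^2\gamma H}-\|\bmu\|_{\L_\lambda}^2\right)
+d_T\log\left(1+\frac{T}{\gamma\lambda}\right)\right\}.
\end{equation}
In particular, if
$\|\bmu\|_{\L_\lambda}\le\frac{1}{3M+1}\sqrt{T_\alpha/\gamma H}$, then
\begin{equation}
\label{eq:corrected}
\EE{\mathcal{L}_T}\le\exp\left\{-\frac{\gamma}{2R^2}
\left(\frac{1}{3M+1}\sqrt{\frac{T_\alpha}{\gamma H}}
-\|\bmu\|_{\L_\lambda}\right)^2
+d_T\log\left(1+\frac{T}{\gamma\lambda}\right)\right\}.
\end{equation}
\end{theorem}

\begin{remark}
If $\gamma\le1\le\alpha$, then $\gamma^2\le\gamma$ and $T_\alpha=T$. In this
range \eqref{eq:corrected} gives the published statement with no change.
\end{remark}

\begin{remark}
\label{rem:long}
The second correction matters only at short horizons. If $T\ge(3M+2)N$, then
Theorem~\ref{thm:main} holds with $T$ in place of $T_\alpha$
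(Appendix~\ref{app:long}). For such $T$, the published statement therefore holds
for every $\alpha>0$ and $\gamma\le1$.
\end{remark}

\subsection{Necessity of the Corrections}
\label{sec:necessity}

Each correction is needed even after the other has been made.

\begin{proposition}
\label{prop:counter}
There are instances that meet the hypothesis of \eqref{eq:published} and violate
its conclusion, \textup{(i)} with $\alpha=1$, so that $T_\alpha=T$, and
\textup{(ii)} with $\gamma=1$, so that $\gamma^2=\gamma$.
\end{proposition}

Both failures can be located in the proof of \citet{lejeune}. Their Lemma~E.1
applies the inequality of \citet{abbasi} to $\vec{V}_t$, although the
regularized design matrix is $\gamma\vec{V}_t$, and so omits a factor of
$\gamma$. Their Appendix~C.3 evaluates the index that selects $\pi_t$ with the
counts after round $t$, although the algorithm uses the counts before it.

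\subsection{Relation to Earlier Proofs}
\label{sec:compare}

The original argument is the only earlier analysis of this bound that we know
of. \citet{wu} adapted it to linear bandits, keeping both the imported
confidence bound and the Sherman--Morrison step.

Our proof works instead with the single quantity
\begin{equation}
\label{eq:rho}
\rho=\max_{0\le t\le T}\|\widehat{\bmu}_t-\bmu\|_{\A_t}.
\end{equation}
Since $\A_t$ dominates a diagonal matrix, $\rho$ bounds the errors at all arms
directly. No entry of $\A_t^{-1}$ is ever examined, which removes the confidence
widths and the Sherman--Morrison induction. The smoothness term is just the
starting value $\|\widehat{\bmu}_0-\bmu\|_{\A_0}^2=\gamma\|\bmu\|_{\L_\lambda}^2$.
The error is therefore never split into bias and noise, which removes the
Woodbury computation and explains why \eqref{eq:main} is sharper than
\eqref{eq:corrected}.

The tools behind our tail bound for $\rho$ are known, and we derive what we need
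in full. The supermartingale comes from the method of mixtures
\citep{robbins,abbasi}. For Gaussian noise it is the prior--posterior ratio of
\citet{waudby} and \citet{neiswanger}, and \citet{flynn} and \citet{kirschner}
showed that this form avoids the cross term between bias and noise. The
determinant estimate is Lemma~6 of \citet{valko}; we keep their split of the
spectrum and use Hadamard's inequality in place of their two preparatory lemmas.
Comparing indices at the last sample of an arm is the idea of \citet{locatelli},
also used by \citet{lejeune}. For arms sampled only once, where the timing slip
does its damage, we use the classical maximum principle on graphs.

\section{CONCLUDING REMARKS}

We have derived the error bound for GrAPL from one supermartingale and a count
of samples, and we have corrected its dependence on $\gamma$ and $\alpha$. We
have not determined every parameter choice for which the uncorrected inequality
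\eqref{eq:published} happens to hold. The optimality discussion and the formula
for tuning $\gamma$ in \citet{lejeune} rest on the factor $\gamma^2$, and they
should be revisited in light of \eqref{eq:main}.

\appendix

\section{A USEFUL LEMMA}

Write $\y_t=\widehat{\bmu}_t-\bmu$ for the estimation error, with coordinates
$y_j^t$, and let $\ell=\log(1+T/\gamma\lambda)$. Then $\y_0=-\bmu$ and
$\rho=\max_{0\le t\le T}\|\y_t\|_{\A_t}$. The only probabilistic step is the
following lemma, whose proof is in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:tail}
For every $r>0$,
\[
\PP(\rho\ge r)\le
\exp\left\{-\frac{r^2-\gamma\|\bmu\|_{\L_\lambda}^2}{2R^2}+d_T\ell\right\}.
\]
\end{lemma}

\section{PROOF OF THEOREM~\ref{thm:main}}
\label{app:theorem}

We show that a mistake forces $\rho$ to be large. Since $\L$ is positive
semidefinite, and by the definition of $M$,
\begin{equation}
\label{eq:diag}
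\sum_{j=1}^N(n_j^t+\gamma\lambda)(y_j^t)^2\le\rho^2\quad(0\le t\le T),
\qquad
n+\alpha\le M^2(n+\gamma\lambda)\quad(n\ge0).
\end{equation}

\subsection{A Misclassified Arm}

Suppose that arm $i$ is misclassified. Then $\tau$ lies between $\mu_i$ and
$\widehat\mu_i^T$, and $\varepsilon\le|\mu_i-\tau|\le|y_i^T|$. Hence
$\Delta_i\le2|y_i^T|$, and \eqref{eq:diag} gives
\begin{equation}
\label{eq:bad}
\Delta_i\sqrt{n_i^T+\alpha}\le2M\rho.
\end{equation}
We claim that every arm $k$ with $n_k^T\ge1$ satisfies
\begin{equation}
\label{eq:claim}
\Delta_k\sqrt{n_k^T-1+a}\le(3M+1)\rho.
\end{equation}
For $k=i$ this follows from \eqref{eq:bad}, so let $k\ne i$.

\subsection{Arms Sampled at Least Twice}

Let $t+1$ be the last round in which $k$ is sampled, so that
$n_k^t=n_k^T-1\ge1$. We have $|\widehat\Delta_j^t-\Delta_j|\le|y_j^t|$ for all
$j$, and $a\le\min\{\alpha,n_k^t\}$. Therefore
\begin{align}
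\Delta_k\sqrt{n_k^t+a}
&\le\widehat\Delta_k^t\sqrt{n_k^t+\alpha}+|y_k^t|\sqrt{2n_k^t}\nonumber\\
&\le\widehat\Delta_i^t\sqrt{n_i^t+\alpha}+|y_k^t|\sqrt{2n_k^t}
&&\text{since $\pi_{t+1}=k$}\nonumber\\
&\le2M\rho+|y_i^t|\sqrt{n_i^t+\alpha}+|y_k^t|\sqrt{2n_k^t}
&&\text{by \eqref{eq:bad} and $n_i^t\le n_i^T$}\nonumber\\
&\le\big(2M+\sqrt{M^2+2}\,\big)\rho
&&\text{by \eqref{eq:diag} and Cauchy--Schwarz.}\label{eq:chain}
\end{align}
As $M\ge1$, we have $\sqrt{M^2+2}\le M+1$, and \eqref{eq:claim} follows.

\subsection{Arms Sampled Once}

Let $B=\rho/\sqrt{\gamma\lambda}$. By \eqref{eq:diag} at times $0$ and $T$, we
have $|\mu_j|\le B$ for every arm, $\varepsilon\le|y_i^T|\le B$, and
$|\widehat\mu_j^T|\le B+\rho$ for every sampled arm. For an unsampled arm $j$,
row $j$ of the linear system in \eqref{eq:est} reads
\[
(D_{jj}+\lambda)\,\widehat\mu_j^T=\sum_{l}W_{jl}\,\widehat\mu_l^T .
\]
The weights on the right are nonnegative and sum to $D_{jj}$, so a nonzero
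maximum of $|\widehat\mu_j^T|$ can occur only at a sampled arm. Thus
$|\tau|\le\max\{|\mu_i|,|\widehat\mu_i^T|\}\le B+\rho$, and
\[
\sqrt{a}\,\Delta_k\le\sqrt{a}\,(|\mu_k|+|\tau|+\varepsilon)
\le3\sqrt{\alpha}\,B+\rho\le(3M+1)\rho.
\]
This is \eqref{eq:claim} for $n_k^T=1$.

\subsection{Counting the Samples}

At most $\min\{N,T\}$ arms are sampled, so \eqref{eq:claim} gives
\begin{equation}
\label{eq:count}
T_\alpha\le\sum_{k:\,n_k^T\ge1}(n_k^T-1+a)\le(3M+1)^2H\rho^2 .
\end{equation}
Hence $\mathcal{L}_T=1$ implies $\rho\ge\frac{1}{3M+1}\sqrt{T_\alpha/H}$, and
Lemma~\ref{lem:tail} yields \eqref{eq:main}. Inequality \eqref{eq:corrected}
follows because $p^2-q^2\ge(p-q)^2$ for $p\ge q\ge0$. \qed

\section{PROOF OF REMARK~\ref{rem:long}}
\label{app:long}

Suppose that some arm is misclassified, and repeat \eqref{eq:chain} with $0$ in
place of $a$ and $\sqrt{n_k^t}$ in place of $\sqrt{2n_k^t}$. This gives
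\[
\Delta_k\sqrt{n_k^T-1}\le\big(2M+\sqrt{M^2+1}\,\big)\rho
\le\big(3M+\tfrac12\big)\rho ,
\]
which also holds for $k=i$ by \eqref{eq:bad} and is trivial for $n_k^T=1$.
Summing as in \eqref{eq:count}, we get $T-N\le(3M+\frac12)^2H\rho^2$. If
$T\ge(3M+2)N$, then
\[
T\le\frac{3M+2}{3M+1}(T-N)
\le\frac{(3M+2)(3M+\frac12)^2}{3M+1}H\rho^2\le(3M+1)^2H\rho^2,
\]
where the last step is the AM--GM inequality. Lemma~\ref{lem:tail} now applies
as before, with $T$ in place of $T_\alpha$. \qed

\section{PROOF OF PROPOSITION~\ref{prop:counter}}

Both examples have $T=1$ and a graph with no edges.

(i) Take one arm with reward $\pm1$ with equal probabilities, so that $\mu_1=0$
and $R=1$. Let $\tau=1/3$, $\varepsilon=1/6$, $\alpha=1$, $\gamma=1000$, and
$\lambda=1/1000$. Then $H=4$, $M=\sqrt2$, and $d_1=1$. The hypothesis holds
because $\|\bmu\|_{\L_\lambda}=0$. The estimate is $x_1/2$, so
$\EE{\mathcal{L}_1}=1/2$. However, the right side of \eqref{eq:published} equals
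\[
2\exp\left\{-\frac{1000}{8(3\sqrt2+1)^2}\right\}<0.03.
\]

(ii) Take two Gaussian arms with mean $3$ and variance $R^2$. Let
$\tau=\varepsilon=\gamma=1$ and $\alpha=\lambda=1/100$. Then $H=2/9$ and
$M=\sqrt{1.01}$, and the hypothesis holds strictly:
\[
\|\bmu\|_{\L_\lambda}=\sqrt{0.18}<0.43<0.52<\frac{\sqrt{9/2}}{3\sqrt{1.01}+1}.
\]
The right side of \eqref{eq:published} therefore tends to $0$ as $R\to0$. But
the unsampled arm has estimate $0<\tau$, so $\EE{\mathcal{L}_1}=1$ for every
$R$. \qed

\section{PROOF OF LEMMA~\ref{lem:tail}}
\label{app:lemma}

We use two textbook facts. Ville's inequality says that a nonnegative
supermartingale with constant initial value $Z_0>0$ satisfies
$\PP(\max_tZ_t\ge cZ_0)\le1/c$ for all $c>0$. Hadamard's inequality says that
the determinant of a positive definite matrix is at most the product of its
diagonal entries.

\subsection{A Supermartingale}

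Let $\eta_t=x_t-\mu_{\pi_t}$. By \eqref{eq:est},
$\A_t\y_t=\A_{t-1}\y_{t-1}+\eta_t\vec{e}_{\pi_t}$. So for each fixed
$\vec{u}\in\mathbb{R}^N$, the process
\[
f_t(\vec{u})=\exp\left\{
\frac{2\vec{u}^\top\A_t\y_t-\vec{u}^\top\A_t\vec{u}}{2R^2}\right\}
=\exp\left\{\frac{\|\y_t\|_{\A_t}^2-\|\vec{u}-\y_t\|_{\A_t}^2}{2R^2}\right\}
\]
is multiplied in round $t$ by
$\exp\{(2u_{\pi_t}\eta_t-u_{\pi_t}^2)/2R^2\}$. Given the past and $\pi_t$, this
factor has mean at most $1$ by \eqref{eq:subg}. By Tonelli's theorem, the
Gaussian integral
\[
Z_t=(2\pi R^2)^{-N/2}\int_{\mathbb{R}^N}f_t(\vec{u})\,d\vec{u}
=\frac{\exp\{\|\y_t\|_{\A_t}^2/2R^2\}}{\sqrt{\det\A_t}}
\]
is then a nonnegative supermartingale.

\subsection{Its Denominator}

In an orthonormal eigenbasis of $\L_\lambda$, the diagonal entries of $\A_t$ are
$\gamma\lambda_j+b_j$, where $b_j\ge0$ and
$\sum_jb_j=\operatorname{tr}(\A_t-\A_0)=t\le T$. With $d=d_T$, Hadamard's
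inequality gives
\[
\log\frac{\det\A_t}{\det\A_0}
\le\sum_{j=1}^N\log\left(1+\frac{b_j}{\gamma\lambda_j}\right)
\le d\ell+\sum_{j>d}\frac{b_j}{\gamma\lambda_j}\le2d\ell .
\]
The last step holds because Definition~\ref{def:dim} gives
$\gamma\lambda_j\ge\gamma\lambda_{d+1}>T/(d\ell)$ for every $j>d$.

Since $\|\y_0\|_{\A_0}^2=\gamma\|\bmu\|_{\L_\lambda}^2$, the event $\rho\ge r$
implies that, for some $t\le T$,
\[
\frac{Z_t}{Z_0}\ge
\exp\left\{\frac{r^2-\gamma\|\bmu\|_{\L_\lambda}^2}{2R^2}-d_T\ell\right\}.
\]
Ville's inequality completes the proof. \qed

\end{document}
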